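# Value Tensors Are Agnostically Learnable in Subexponential Time Without Knowing the Player Order or the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor-network surrogate of a coalitional game is small only for a suitable order or tree of the players, and this structure is usually unknown. We give an algorithm that competes with all orders and all trees at once. It queries an arbitrary bounded game on $N$ players and returns an explicit surrogate whose mean squared error exceeds that of the best rank-$r$ tensor network on any tree by at most $\varepsilon$. For polynomial $r$ and $1/\varepsilon$ it runs in time $2^{\tilde O(\sqrt N)}$, under every product distribution and under the Shapley distribution. No genericity, incoherence or noise assumption is made. The same bound holds for nonnegative decomposable circuits, in which the tree may depend on the coalition, and for syntactic read-$k$ branching programs with $k$ fixed. It remains subexponential up to $k=\frac15\log_2N$, and for networks on an unknown planar graph. If the unknown tree follows the word order up to a bounded number of gaps, the time is quasi-polynomial. The algorithm never finds the global tree. It compresses blocks of about $\sqrt N$ players separately and joins them so that their errors add.

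## 1 Introduction

A game on $N$ players assigns a number to each coalition, so it is a function $f$ on $\{0,1\}^N$. In explanations of a language model, each value costs a forward pass. Tensor-network methods query some of the values and fit a tensor train (TT) or a tree network to them [2, 3]. The size of the fit is governed by the cut ranks of the game, which Katar [1] identifies, to within two, with the ranks of its cross-cut Harsanyi matrices.

Two obstacles to using low cut rank are raised in [1].

- Rank does not bound the number of queries for exact recovery, because a single nonzero entry cannot be located efficiently (Problem 4 there).
- Rank depends on the arrangement of the players, and the natural arrangement can be a poor one (Section 12.2 there).

The measurements in [1] add a third: real value tensors are close to low rank only at coarse tolerances.

These lead to one question. Given queries to an arbitrary bounded game, can we approximate it in mean square as well as the best low-rank network on the best tree, without being told the tree? This is agnostic learning with unknown structure. Reading the whole game takes $2^N$ steps, and there are exponentially many candidates even for one balanced cut. To our knowledge, no algorithm with time $2^{o(N)}$ was known for polynomial rank. This includes the special case of a noiseless Boolean target computed by an ordered decision diagram in an unknown order.

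We obtain the following results.

1. **Compression of one block (Theorem 1).** For any set $S$ of players, a search of cost exponential in $|S|$ finds quasi-polynomially many assignments to $S$ that suffice to detect correlation with an unknown low-rank model.
2. **Joining the blocks (Theorem 2).** These compressions can be combined over a partition of the players. Their sizes multiply and their errors add. The cuts used in different blocks need not belong to a common tree.
3. **Optimal error (Corollaries 2.1 and 2.2).** The output is within $\varepsilon$ of the best model in squared loss and in classification error.
4. **Structured classes (Theorem 3).** The time is $2^{\tilde O(\sqrt N)}$ for tree networks, nonnegative decomposable circuits and read-$k$ branching programs of polynomial size, with $k$ fixed. The read-$k$ bound is subexponential for $k$ up to a constant multiple of $\log N$, which is the range of the classical lower bounds for that model [24].

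Section 2 describes earlier work and Section 3 sets up the tools. Sections 4 and 5 contain the algorithm, and Section 6 applies it. Sections 7 and 8 say what is left open.

## 2 Related work

### 2.1 Surrogates and the search for an order

Cross interpolation builds a TT from selected entries in a given order [4]. Trees can be chosen by agglomerative heuristics [5], and optimal orders by dynamic programming over all subsets of players [6]. Optimizing the order is NP-hard for decision diagrams [7] and for their algebraic analogue [8, 9]. Bhargava, Dutta, Ghosh and Tengse [8] also give an order-finding algorithm for generic instances of exactly low rank. Our input is arbitrary, and our output is not required to be a TT.

### 2.2 Agnostic tomography

From copies of a quantum state, Bakshi et al. [10] learn an approximation that competes with all matrix product states in a given order. Caro, McHugh and Strelchuk [11] treat other given graphs, and Cedillo Vayson de Pradenne and Cotler [12] obtain proper learners on a given tree. Cohen [13] studies recovery of the tree from copies. We use classical entry queries and compete with all trees.

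### 2.3 Learning from queries

Decision diagrams and weighted automata can be learned without noise in time polynomial in their size under a given order [14, 15]. Fourier methods learn decision trees agnostically [16]. They do not cover our classes: the inner product function on a hidden matching has rank two on a suitable tree and a flat Fourier spectrum.

The closest agnostic result is due to Karchmer [17]. It takes time about $2^{N-N/k}$ for functions with cheap $k$-party protocols under every partition, which is about $2^{N/2}$ for two parties. Our models need only have low rank on a few unknown cuts.

### 2.4 Borrowed techniques

Lemma 1 is the standard bound by the box norm, whose use for prediction appears in [17]. Lemma 2 is the energy argument of weak regularity [18, 19], closely related to distribution-specific agnostic boosting [20]. Corollary 2.1 follows the known passage from indistinguishability to small loss [21]. Treating one block of variables at a time is familiar from pseudorandom generators [22].

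The decompositions in Section 6 are the rectangle arguments of [23] and [24]. We reprove them because we need every summand to remain in its class. The new part is the learning procedure of Sections 4 and 5 and the analysis of which entries it depends on.

## 3 Setting and notation

Let $N\ge2$, $X=\{0,1\}^N$ and $X_S=\{0,1\}^S$. Fix a known product distribution $\mu$ on $X$ and an accuracy $\varepsilon\in(0,1)$. We write $\langle f,g\rangle=\mathbb E_\mu[fg]$ and $\|g\|^2=\langle g,g\rangle$. A function is *bounded* if its values lie in $[-1,1]$. For a class $\mathcal C$ of real functions put
$$\|e\|_{\mathcal C}=\sup_{g\in\mathcal C}|\langle e,g\rangle| .$$
Time counts queries and arithmetic operations, and $\tilde O$ hides powers of $\log N$.

For disjoint $A,B\subseteq[N]$, fixing the players outside $A\cup B$ turns $g$ into a matrix indexed by $X_A\times X_B$. Let $\chi_{A|B}(g)$ be the largest rank of these matrices. When $A\cup B=[N]$ this is the cut rank of [1]. It cannot increase when $A$ or $B$ shrinks.

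**Definition 1 (Splittable classes).** Let $0<\alpha\le1/2$, and let $\Lambda,r,n_0$ be positive integers. A *split* of $S$ is a pair of disjoint sets $A,B\subseteq S$ with $|A|,|B|\ge\alpha|S|$. A class $\mathcal C$ is *$(\alpha,\Lambda,r,n_0)$-splittable* if:

1. $\|g\|\le1$ for all $g\in\mathcal C$;
2. for every $S$ with $|S|>n_0$, every $g\in\mathcal C$ is a sum of at most $\Lambda$ functions $g'\in\mathcal C$, each satisfying $\chi_{A|B}(g')\le r$ for some split $(A,B)$ of $S$.

The splits depend on $g$ and are unknown to the algorithm. It knows only a nonempty list $\mathcal S(S)$ of splits from which they can be chosen. By default this is the list of all splits, which has at most $3^{|S|}$ members. We assume that the constant $1$ lies in $\mathcal C$, since adding it preserves the definition. Put
$$\Delta=\lceil\alpha^{-1}\ln N\rceil,\qquad H=n_0+\Delta^2\ln(2\Lambda)+\Delta\ln(Nr/\varepsilon).\tag{1}$$
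In the main applications both are polylogarithmic in $N$.

**Definition 2 (Schemes).** An *$S$-scheme* $L$ with *support* $Z\subseteq X_S$ maps bounded functions to bounded functions by a rule
$$(L\phi)(x)=\Phi\Bigl(x_S,\ \bigl(\phi(z,x_{[N]\setminus S})\bigr)_{z\in Z}\Bigr),$$
where $\Phi$ is an explicit program. Its *evaluation time* is the time needed to run $\Phi$.

Thus a scheme reads its input only at points where the players of $S$ take one of the assignments in $Z$. It need not be linear or stable under perturbations.

**Lemma 1 (Box norm).** *Write points as $(a,b,\zeta)$ with $a\in X_A$ and $b\in X_B$. For independent $a,y\sim\mu_A$, $b,y'\sim\mu_B$ and $\zeta$, let*
$$\beta(e)=\mathbb E\bigl[e(a,b,\zeta)\,e(a,y',\zeta)\,e(y,b,\zeta)\,e(y,y',\zeta)\bigr].$$
*If $\|g\|\le1$ and $\chi_{A|B}(g)\le r$, then $|\langle e,g\rangle|^4\le r^2\beta(e)$.*

*Proof.* For fixed $\zeta$, view $e$ and $g$ as kernels $e_\zeta,g_\zeta$ of operators from $L^2(\mu_B)$ to $L^2(\mu_A)$. Let $\sigma_\zeta$ be the operator norm of $e_\zeta$. The trace norm of $g_\zeta$ is at most $\sqrt r\,\|g_\zeta\|$. Hence
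$$|\langle e,g\rangle|\le\sqrt r\,\mathbb E_\zeta\bigl[\sigma_\zeta\|g_\zeta\|\bigr]\le\sqrt r\,\bigl(\mathbb E_\zeta\sigma_\zeta^4\bigr)^{1/4}.$$
Finally, $\beta(e)$ is the mean over $\zeta$ of the sum of the fourth powers of the singular values of $e_\zeta$. ∎

Both parts of the algorithm use the following *correction loop*. It has a bounded target $f$, a step size $\eta$ and functions $h_1,\dots,h_m$, all initially zero. Each round produces a finite list of bounded functions $w$, each *offered* to one of the $h_j$.

For every offer we estimate $\langle f-h_j,w\rangle$ to within $\eta$. If some estimate has absolute value at least $2\eta$, we *accept* one such offer and set
$$h_j\leftarrow\operatorname{clip}(h_j\pm\eta w).$$
The sign is that of the estimate, and clip truncates to $[-1,1]$. If no estimate is this large, the loop stops.

**Lemma 2 (Correction loop).** *If all estimates are accurate, the loop stops within $m\eta^{-2}+1$ rounds. Every offer of the last round satisfies $|\langle f-h_j,w\rangle|\le3\eta$.*

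*Proof.* An accepted offer has $\langle f-h_j,\pm w\rangle\ge\eta$. Clipping does not increase the distance to $f$, so $\|f-h_j\|^2$ falls by at least $2\eta^2-\eta^2=\eta^2$. The sum of these $m$ squared distances is initially at most $m$. The second claim follows from the stopping rule. ∎

We always terminate a loop after this many rounds. Every estimate is a mean of $O(\ell/\text{accuracy}^2)$ fresh samples, so by Hoeffding's inequality it fails with probability at most $e^{-\ell}$. We take $\ell$ to be a large constant times $N/\alpha+H$, so that $\ell=e^{O(H)}$.

## 4 Compression of one block

The cost of searching through the splits is measured by $M(S)$. Put $M(S)=1$ if $|S|\le n_0$, and otherwise
$$M(S)=|\mathcal S(S)|\,\max_{(A,B)\in\mathcal S(S)}\max\{M(S\setminus A),\,M(S\setminus B)\}.$$
The sets shrink by a factor $1-\alpha$ at each step. Hence this recursion has depth at most $\Delta$, and
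$$M(S)\le3^{|S|/\alpha}.\tag{2}$$

**Theorem 1 (Compression of one block).** *Let $\mathcal C$ be $(\alpha,\Lambda,r,n_0)$-splittable. There is a procedure $\operatorname{Detect}(S,e,\theta)$ that takes $S\subseteq[N]$, queries to a bounded function $e$ and a threshold $\theta\in(0,1]$, and returns an $S$-scheme $L$. If all its estimates are accurate, then*
$$\|e\|_{\mathcal C}\ge\theta\quad\Longrightarrow\quad\langle e,Le\rangle\ge\Bigl(\frac{\theta}{8\Lambda}\Bigr)^2.\tag{3}$$
*For $\theta\ge\varepsilon/(2N)$, the support of $L$ has size $e^{O(H)}$, its evaluation time is $e^{O(\Delta H)}$, and the procedure takes time $M(S)\,e^{O(\Delta H)}$.*

The search cost $M(S)$ enters only the time needed to find $L$. It does not enter the size of the support.

*Proof.* We use induction on $|S|$. If $|S|\le n_0$, return the identity, with support $X_S$. Then (3) holds because $\|e\|\ge\|e\|_{\mathcal C}$. Assume now that $|S|>n_0$.

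**Step 1: the procedure.** Put
$$\theta'=\frac{\theta}{8\Lambda},\qquad\eta=\Bigl(\frac{\theta'}{8\Lambda r}\Bigr)^8 .$$
We run a separate correction loop for each $(A,B)\in\mathcal S(S)$. Let $C=S\setminus(A\cup B)$, $P=A\cup C$ and $Q=B\cup C$. Write the $S$-part of a point as $(a,b,c)$. The coordinates outside $S$ are never changed by the substitutions below, and we omit them from the notation.

The loop has target $e$, step size $\eta$ and three functions $h_1,h_2,h_3$. In each round define the bounded functions
$$e_1=\frac{e-h_1}2,\qquad e_2=\frac{h_1-h_2}2,\qquad e_3=\frac{h_2-h_3}2,\qquad\rho=\frac{e-h_2}2,$$
and make the following offers.

- **(O1)** Compute $L_1=\operatorname{Detect}(P,e_1,\theta')$, and offer $L_1e_1$ to $h_1$.
- **(O2)** Draw $O(\ell/\eta^2)$ pairs of *pivots* $(y,y')\sim\mu_A\times\mu_B$. For each pair, offer $w_{y,y'}$ to $h_1$ and $w'_{y,y'}$ to $h_2$, where
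$$w_{y,y'}(a,b,c)=e_2(a,y',c)\,e_2(y,b,c)\,e_2(y,y',c),$$
$$w'_{y,y'}(a,b,c)=e_2(a,y',c)\,\rho(y,b,c)\,e_2(y,y',c).$$
- **(O3)** Compute $L_3=\operatorname{Detect}(Q,e_3,\theta')$, and offer $L_3e_3$ to both $h_2$ and $h_3$.
- **(O4)** Offer $h_3$ to itself.

Among the estimates we also count the averages of $\langle e_1,w_{y,y'}\rangle$ and $\langle\rho,w'_{y,y'}\rangle$ over the sampled pivots. They are accurate if they lie within $\eta$ of their expectations over $(y,y')$.

Record the accepted offers with their schemes, pivots and signs. This record is a fixed program that turns any bounded input $e$ into a function $h_3$. Step 3 shows that the program is an $S$-scheme. For each split, estimate $\langle e,h_3\rangle$ to within $\theta'^2$, and return the program with the largest estimate.

**Step 2: proof of (3).** Suppose that $\|e\|_{\mathcal C}\ge\theta$. We first derive bounds that hold at the last round of every loop.

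By Lemma 2 and the offers (O1) and (O3), both $\langle e_1,L_1e_1\rangle$ and $\langle e_3,L_3e_3\rangle$ are at most $3\eta$. For the second, use $2e_3=(e-h_3)-(e-h_2)$. Since $3\eta<(\theta'/8\Lambda)^2$, the induction hypothesis gives
$$\|e_1\|_{\mathcal C}<\theta',\qquad\|e_3\|_{\mathcal C}<\theta'.\tag{4}$$

Lemma 2 applied to (O2), together with accuracy of the pivot averages, gives
$$\bigl|\mathbb E_{y,y'}\langle e_1,w_{y,y'}\rangle\bigr|\le\tfrac52\eta,\qquad\mathbb E_{y,y'}\langle\rho,w'_{y,y'}\rangle\le\tfrac52\eta .$$
Let $u(y',b,c)=\mathbb E_a[\rho(a,b,c)\,e_2(a,y',c)]$. Since $a$ and $y$ are independent and have the same distribution, the second expectation above equals $\mathbb E u^2$. Therefore
$$\mathbb E_{y,y'}\langle\rho,w_{y,y'}\rangle=\mathbb E\bigl[u(y',b,c)\,e_2(y,b,c)\,e_2(y,y',c)\bigr]\le\sqrt{5\eta/2}.$$
Using $e_2=\rho-e_1$, we obtain
$$\beta(e_2)=\mathbb E_{y,y'}\langle e_2,w_{y,y'}\rangle\le\sqrt{5\eta/2}+\tfrac52\eta\le5\sqrt\eta\le\frac{\theta'^4}{r^2}.\tag{5}$$

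Let $\mathcal C_{A|B}$ be the set of $g'\in\mathcal C$ with $\chi_{A|B}(g')\le r$. Since $e-h_3=2(e_1+e_2+e_3)$, inequalities (4) and (5) and Lemma 1 give
$$\|e-h_3\|_{\mathcal C_{A|B}}\le6\theta'.$$

By Definition 1, some listed split has $\|e\|_{\mathcal C_{A|B}}\ge\theta/\Lambda=8\theta'$. For that split, $\|h_3\|\ge\|h_3\|_{\mathcal C_{A|B}}\ge2\theta'$. The offer (O4) then gives
$$\langle e,h_3\rangle\ge\|h_3\|^2-3\eta\ge3\theta'^2 .$$
Choosing by the estimates loses at most $2\theta'^2$. This proves (3).

**Step 3: the support.** Fix one loop. Let $Y_A$ and $Y_B$ be the sets of pivots in its accepted offers. Let $Z_P$ and $Z_Q$ be the unions of the supports of its accepted $P$-schemes and $Q$-schemes. Enlarge them to
$$Z_P^+=\{(a,c):(a^*,c)\in Z_P\text{ for some }a^*,\ a\in Y_A\cup\{a^*\}\},$$
$$Z_Q^+=\{(b,c):(b^*,c)\in Z_Q\text{ for some }b^*,\ b\in Y_B\cup\{b^*\}\}.$$
In the products below, each coordinate is put in its own place. For $x=(a,b,c)$ define nested subsets of $X_S$ by
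$$\begin{aligned}
R_3(x)&=D:=(Z_P^+\times Y_B)\cup(Y_A\times Z_Q^+),\\
R_2(x)&=R_3(x)\cup\bigl(Y_A\times(Y_B\cup\{b\})\times\{c\}\bigr),\\
R_1(x)&=R_2(x)\cup(Z_P^+\times\{b\}),\\
R_0(x)&=R_1(x)\cup\{x\}.
\end{aligned}$$
A function computed by the recorded program has *type $j$* if its value at every $x$ depends on the input only through the entries in $R_j(x)$. The input has type 0, and type $j$ implies type $j-1$.

We claim that $h_j$ has type $j$ at all times. This holds initially. Suppose it holds before an update, so that $e_j$ has type $j-1$. We check each kind of accepted offer.

- **(O1)** The value $(L_1e_1)(x)$ uses $e_1$ at points $(a^*,b,c^*)$ with $(a^*,c^*)\in Z_P$. Since $(Y_A\cup\{a^*\})\times\{c^*\}\subseteq Z_P^+$, we have
$$R_0(a^*,b,c^*)\subseteq D\cup(Z_P^+\times\{b\})\subseteq R_1(x).$$
So $L_1e_1$ has type 1.
- **(O2)** The set $R_1(a,y',c)=R_1(y,y',c)$ lies in $R_2(x)$, because $y'\in Y_B$. Also $R_1(y,b,c)=R_1(x)$. So $w_{y,y'}$ has type 1. The value $\rho(y,b,c)$ uses the input at $(y,b,c)\in R_2(x)$, and it uses $h_2(y,b,c)$, for which $R_2(y,b,c)=R_2(x)$. So $w'_{y,y'}$ has type 2.
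- **(O3)** The value $(L_3e_3)(x)$ uses $e_3$ at points $(a,b^*,c^*)$ with $(b^*,c^*)\in Z_Q$. Since $(Y_B\cup\{b^*\})\times\{c^*\}\subseteq Z_Q^+$, we have $R_2(a,b^*,c^*)\subseteq D$. So $L_3e_3$ has type 3.
- **(O4)** The function $h_3$ has type 3 by assumption.

Sums and clipping preserve types, so the claim follows. The set $D$ does not depend on $x$, and the program uses the coordinates outside $S$ only through the input. Hence $e\mapsto h_3$ is an $S$-scheme with support $D$.

Now let the initial threshold be at least $\varepsilon/(2N)$, and let $T$ bound the number of rounds of every loop in the recursion. Thresholds fall by the factor $8\Lambda$ per level, so Lemma 2 allows
$$\ln T=O\bigl(\Delta\ln(2\Lambda)+\ln(Nr/\varepsilon)\bigr).$$
If the recursive calls return supports of size at most $q\ge1$, then $|Y_A|,|Y_B|\le T$ and $|Z_P^+|,|Z_Q^+|\le T(T+1)q$. Thus $|D|\le4T^3q$. After at most $\Delta$ levels the support has size at most
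$$2^{n_0}(4T^3)^\Delta=e^{O(H)}.$$

**Step 4: time.** To evaluate the program at $(a,b,c)$, form a grid $G_A\times G_B\times G_C$. Each factor contains the corresponding part of the given point and of all recorded pivots and support points. The grid has at most $(3Tq)^3=e^{O(H)}$ points, and every substitution in (O1)–(O4) maps it into itself.

We can therefore replay the updates in order, keeping tables of $h_1,h_2,h_3$ on the grid. To evaluate the scheme, set the input entries outside $D$ to zero. By Step 3 this does not affect $h_3$. Each level multiplies the evaluation time by $e^{O(H)}$, which gives $e^{O(\Delta H)}$.

During the search, the current functions and offers are evaluated in the same way, with the true input on the grid. One evaluation costs $e^{O(H)}$ queries to $e$ and $e^{O(\Delta H)}$ operations. A call on $S$ makes at most $2T|\mathcal S(S)|$ recursive calls, and $|\mathcal S(S)|e^{O(H)}$ evaluations for its own estimates. Each level thus multiplies the number of queries by $|\mathcal S(S)|e^{O(H)}$. The total time is $M(S)e^{O(\Delta H)}$. ∎

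**Remark 1.** Composing a $P$-scheme with a $Q$-scheme directly could square the support at every level. The offer $w'_{y,y'}$ prevents this. Its only factor that depends on $b$ is $\rho(y,b,c)$, which reads the input without passing through a $P$-scheme.

## 5 Joining the blocks

**Theorem 2 (Learning splittable classes).** *Let $\mathcal C$ be $(\alpha,\Lambda,r,n_0)$-splittable. Given queries to any bounded $f$, a randomized algorithm outputs a program for a bounded function $h$. The program makes no queries. With probability at least $0.99$,*
$$\|f-h\|_{\mathcal C}\le\varepsilon,\qquad|\langle f-h,h\rangle|\le\varepsilon,\qquad|\langle f-h,\operatorname{sign}h\rangle|\le\varepsilon.\tag{6}$$
*The running time, and the time to evaluate $h$, are at most*
$$\exp O\Bigl(\sqrt{NH/\alpha}+\Delta H\Bigr).\tag{7}$$
*The same conclusion can also be reached in time $M([N])\,e^{O(\Delta H)}$.*

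*Proof.* Divide the players arbitrarily into $m=\lceil N/K\rceil$ blocks $W_1,\dots,W_m$ of size at most $K$. Write $x=(x^1,\dots,x^m)$ accordingly, and put
$$\theta=\frac{\varepsilon}{2m},\qquad\eta=\frac14\Bigl(\frac{\theta}{8\Lambda}\Bigr)^2 .$$

Run the correction loop with target $f$ and functions $h_1,\dots,h_m$. Set $h_0=f$ and $e_j=(h_{j-1}-h_j)/2$. In each round, and for each $j$, compute $L_j=\operatorname{Detect}(W_j,e_j,\theta)$. Offer $L_je_j$ to $h_j$ and, if $j>1$, to $h_{j-1}$. Also offer $h_m$ and $\operatorname{sign}h_m$ to $h_m$, with $\operatorname{sign}0=1$. The output is $h=h_m$.

*Accuracy.* In the last round, Lemma 2 gives
$$\langle e_j,L_je_j\rangle\le3\eta<(\theta/8\Lambda)^2 .$$
By (3), $\|e_j\|_{\mathcal C}<\theta$ for all $j$. Since $f-h_m=2\sum_je_j$, the first inequality of (6) follows. The other two follow from the last two offers and $3\eta\le\varepsilon$.

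*The output needs no queries.* Let $Z_j$ be the union of the supports of the accepted $W_j$-schemes. There are $e^{O(H)}$ rounds, so $|Z_j|=e^{O(H)}$. Define decreasing grids
$$\Gamma_j(x)=\prod_{i\le j}Z_i\times\prod_{i>j}\bigl(Z_i\cup\{x^i\}\bigr),\qquad0\le j\le m .$$
Regard the accepted updates as a fixed program with input $f$. We claim that $h_j(x)$ depends on $f$ only through its entries on $\Gamma_j(x)$.

The claim holds initially. If it holds before an update, then $e_j(x)$ depends only on the entries on $\Gamma_{j-1}(x)$. An accepted $(L_je_j)(x)$ uses $e_j$ at points $x'$ obtained from $x$ by replacing $x^j$ with an element of $Z_j$. For these points $\Gamma_{j-1}(x')=\Gamma_j(x)$. So an update of $h_j$ or $h_{j-1}$ by this offer preserves the claim. The two remaining offers are pointwise functions of $h_m$ and preserve it as well.

The grid $\Gamma_m=Z_1\times\dots\times Z_m$ does not depend on $x$. We query $f$ on it and store the answers with the program. To evaluate $h(x)$, fill the rest of $\Gamma_0(x)$ with zeros and replay the updates on $\Gamma_0(x)$. This grid is closed under all substitutions made by the accepted schemes. One evaluation takes time $e^{O(mH+\Delta H)}$.

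*Time and failure probability.* During training we evaluate the current functions in the same way, using the true values of $f$. By Theorem 1, the total time is
$$\max_jM(W_j)\cdot e^{O(mH+\Delta H)} .$$
The choice $K=N$ gives the last assertion of the theorem. For $K=\min\{N,\lceil\sqrt{\alpha NH}\,\rceil\}$, inequality (2) gives (7).

The number of estimates in all loops is at most $3^{N/\alpha}e^{O(H)}\ell$. By the choice of $\ell$ and a union bound, they are all accurate with probability at least $0.99$. ∎

**Remark 2 (Precision).** In any of the loops we may round each updated value to within $\eta^2/8$, staying in $[-1,1]$. This changes a squared distance by at most $\eta^2/2$, so it at most doubles the number of rounds. Rounding is pointwise and preserves all dependence claims. The algorithm therefore does not rely on unbounded precision.

**Corollary 2.1 (Optimal error).** *Suppose that (6) holds.*

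- *(a) For every $g\in\mathcal C$,*
$$\|f-h\|^2+\|h-g\|^2\le\|f-g\|^2+4\varepsilon .$$
- *(b) If $f$ takes values in $\{-1,1\}$ and $g\in\mathcal C$ takes values in $\{0,1\}$, then*
$$\Pr[\operatorname{sign}h\ne f]\le\Pr[2g-1\ne f]+2\varepsilon .$$
- *(c) If $f$ takes values in $\{-1,1\}$ and $fG\ge\gamma>0$ pointwise for some $G$ in the convex hull of $\pm\mathcal C$, then $\Pr[\operatorname{sign}h\ne f]\le\varepsilon/\gamma$.*

*Proof.* (a) Expand $\|(f-h)+(h-g)\|^2$ and use $|\langle f-h,h-g\rangle|\le2\varepsilon$.

(b) Since $1\in\mathcal C$,
$$\langle f,\operatorname{sign}h\rangle\ge\mathbb E|h|-\varepsilon\ge\langle h,2g-1\rangle-\varepsilon\ge\langle f,2g-1\rangle-4\varepsilon .$$

(c) We have $f-h=f\,|f-h|$, so $\gamma\,\mathbb E|f-h|\le\langle f-h,G\rangle\le\varepsilon$. Every misclassified point has $|f-h|\ge1$. ∎

The *Shapley distribution* draws a coalition size uniformly from $\{0,\dots,N\}$ and then a uniform coalition of that size. It equals $\int_0^1\mu_p\,dp$, where $\mu_p$ includes each player independently with probability $p$. The integrand has degree $N$ in $p$. Gauss–Legendre quadrature, used in [1] for interaction indices, therefore writes it exactly as a mixture of $\lceil(N+1)/2\rceil$ product distributions.

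**Corollary 2.2 (Shapley distribution).** *Suppose that all members of $\mathcal C$ are bounded. Then Theorem 2 and Corollary 2.1 hold under every known mixture $\nu=\sum_{i=1}^J\omega_i\mu_i$ of $J=N^{O(1)}$ product distributions.*

*Proof.* Run the correction loop under $\nu$, with one function $h$ and $\eta=\varepsilon^3/(400J)$. In each round apply Theorem 2 under each $\mu_i$ to $e=(f-h)/2$, with accuracy $\varepsilon^2/64$. Call the outputs $w_i$. Offer $h$, $\operatorname{sign}h$ and the bounded functions $w_i\omega_i\mu_i/\nu$, set to zero where $\nu=0$.

Suppose that $|\langle f-h,g\rangle_\nu|>\varepsilon$ for some $g\in\mathcal C$. Components with $\omega_i<\varepsilon/(4J)$ contribute at most $\varepsilon/4$ to $|\langle e,g\rangle_\nu|$. So some $i$ has $\omega_i\ge\varepsilon/(4J)$ and $|\langle e,g\rangle_{\mu_i}|\ge\varepsilon/4$.

By (6), $\|w_i\|_{\mu_i}\ge\varepsilon/5$, and hence $\langle e,w_i\rangle_{\mu_i}\ge\varepsilon^2/50$. The corresponding offer has correlation
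$$2\omega_i\langle e,w_i\rangle_{\mu_i}\ge\frac{\varepsilon^3}{100J}>3\eta$$
with $f-h$ under $\nu$. By Lemma 2 this cannot happen in the last round, so (6) holds under $\nu$.

There are polynomially many calls to Theorem 2. Their outputs make no queries, so their evaluation costs add. A larger constant in $\ell$ covers the union bound. ∎

## 6 Structured classes of games

In this section each class is restricted to its members of norm at most one. Every decomposition below satisfies $|g'|\le|g|$ pointwise. The bounded members therefore form a splittable class as well, as Corollary 2.2 requires.

A game has *tree rank* at most $r$ if its players are the leaves of some tree of maximum degree three in which every edge has cut rank at most $r$. This includes TTs of rank $r$ in every order.

**Proposition 1 (Networks on an unknown graph).**

- *(a) Games of tree rank at most $r$ are $(1/3,1,r,1)$-splittable.*
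- *(b) Consider tensor networks on planar graphs with $n$ nodes, maximum degree $d$ and bond dimension $b$, with at most one player at each node. They are $(1/3,1,b^{\lceil d\sqrt{8n}\rceil},1)$-splittable.*

*Proof.* Let $|S|\ge2$.

(a) Some edge has at least $|S|/3$ players of $S$ on each side. Otherwise orient every edge towards the side holding more than $2|S|/3$ of them, and consider a sink. It cannot be a leaf, since $1\le2|S|/3$. It cannot be internal, since its at most three branches would together hold fewer than $|S|$ players of $S$. Intersecting the two sides of a balanced edge with $S$ gives the split.

(b) The weighted planar separator theorem [25] gives at most $\sqrt{8n}$ nodes whose removal leaves two mutually nonadjacent parts, each with at most $2|S|/3$ players of $S$. Each node has at most one player, so the separator nodes can be distributed to give each side at least $|S|/3$ players of $S$. At most $d\sqrt{8n}$ edges cross. The cut rank is at most the product of their bond dimensions. ∎

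A *nonnegative decomposable circuit* has three kinds of gates, each with a set of players called its *scope*.

- A leaf is a nonnegative function of one player, which forms its scope.
- A product gate has two children with disjoint scopes, and its scope is their union.
- A sum gate is a nonnegative combination, possibly empty, of children that have the same scope as the gate.

The output gate has scope $[N]$. Up to polynomial changes in size, this model includes sum-product networks and read-once branching programs whose order depends on the input. It also includes deterministic decomposable Boolean circuits, for which SHAP values are tractable [26].

**Proposition 2 (Decomposable circuits).** *Nonnegative decomposable circuits with at most $s$ gates are $(1/3,s,1,1)$-splittable.*

*Proof.* Fix $S$ with $|S|\ge2$. Call a gate *heavy* if its scope contains more than $2|S|/3$ players of $S$. The output is heavy and no leaf is heavy. All children of a heavy sum gate are heavy, and a product gate has at most one heavy child. Call a heavy product gate *critical* if neither child is heavy.

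Let $\phi_v$ be the function computed at gate $v$. By induction, every heavy gate $u$ computes $\sum_v\kappa_{u,v}\phi_v$. Here $v$ ranges over the critical gates, and $\kappa_{u,v}\ge0$ depends only on players in the scope of $u$ and outside the scope of $v$. At the output this gives
$$g=\sum_v\kappa_v\phi_v .$$

The term of $v$ is computed by the same circuit with every other critical gate replaced by zero. It lies between $0$ and $g$, so it belongs to the class.

One child of $v$ has between $|S|/3$ and $2|S|/3$ players of $S$ in its scope $I$. The term $\kappa_v\phi_v$ is a function of the players in $I$ times a function of the others. So it has rank at most one on the split $(S\cap I,S\setminus I)$. ∎

A *nonnegative branching program* is a directed acyclic graph with a source and a sink. Each edge carries a nonnegative constant or a nonnegative function of one player. The program computes the sum, over source–sink paths, of the product of the edge labels. It is *syntactic read-$k$* if every such path mentions each player at most $k$ times. Different paths may use different orders. Deterministic programs are included, as are the acceptance probabilities of randomized ones.

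**Proposition 3 (Read-$k$ programs).** *Let $b=k2^{k+5}$. Nonnegative syntactic read-$k$ programs with at most $s$ edges are $\bigl(2^{-k-1},(s+1)^{kb},1,b\bigr)$-splittable.*

*Proof.* Let $n=|S|>b$. For nodes $u,v$, let $V(u,v)$ be the set of players of $S$ mentioned on some path from $u$ to $v$.

Follow a source–sink path from the source $u_0$. Let $(v_1,u_1)$ be its first edge with $|V(u_0,u_1)|>n/b$. Repeat from $u_1$, and continue to the sink, which we call $u_{p+1}$. The selected edges $(v_i,u_i)$ for $1\le i\le p$ form the *trace* of the path.

Paths between successive nodes $u_i$ can be concatenated. Hence each player belongs to at most $k$ of the sets $V(u_{i-1},u_i)$. It follows that $p\le kb$, so there are at most $(s+1)^{kb}$ traces.

Every source–sink path through the edges of a trace $\tau$ has trace $\tau$, because $V(u,v)$ can only grow as $v$ advances along a path. Let $g_\tau$ be the contribution of these paths. Then $g=\sum_\tau g_\tau$ and $0\le g_\tau\le g$.

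In a topological order, the segments between the selected edges occupy disjoint intervals. The union of these paths is therefore a subprogram all of whose source–sink paths have trace $\tau$. It computes $g_\tau$, so $g_\tau$ belongs to the class.

Moreover, $g_\tau$ is a product of $p+1$ factors, one for each segment together with the selected edge that follows it, if any. Within $S$, factor $i$ depends only on a set $U_i\subseteq V(u_{i-1},u_i)$ of size at most $n/b+1\le2n/b$. Add a singleton set for each player of $S$ that lies in no $U_i$. Every player of $S$ now lies in between one and $k$ sets.

Colour the sets red or blue, independently and uniformly. Let $A$ consist of the players all of whose sets are red, and define $B$ likewise for blue. Then $\mathbb E|A|\ge2^{-k}n$. Two players that share no set belong to $A$ independently, so
$$\operatorname{Var}|A|\le\frac{2kn}{b}\,\mathbb E|A| .$$
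Chebyshev's inequality gives
$$\Pr\bigl[|A|<2^{-k-1}n\bigr]\le\frac{8k2^k}{b}=\frac14 .$$
The same holds for $B$, so some colouring makes $(A,B)$ a split. Red factors do not involve $B$, and blue factors do not involve $A$. Thus $\chi_{A|B}(g_\tau)\le1$. ∎

**Theorem 3 (Agnostic learning with unknown structure).** *Let $\mathcal G$ be one of the model classes below, with no restriction on norms. Put $\lambda=\log(Nr/\varepsilon)$ for trees and $\lambda=\log(Ns/\varepsilon)$ for circuits and programs. Given queries to any bounded game $f$, and any known product distribution, one can compute with probability at least $0.99$ an explicit $h$ with*
$$\|f-h\|^2\le\inf_{g\in\mathcal G}\|f-g\|^2+\varepsilon .$$
*The logarithm of the running time is bounded as follows.*

| | Model class $\mathcal G$ | Logarithm of the time |
|---|---|---|
| (a) | Tree rank at most $r$, on any tree | $O\bigl(\sqrt{N\lambda\log N}+\lambda\log^2N\bigr)$ |
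| (b) | Nonnegative decomposable circuits with $s$ gates | $O\bigl(\sqrt{N\lambda}\,\log N+\lambda\log^3N\bigr)$ |
| (c) | Nonnegative syntactic read-$k$ programs with $s$ edges | $O\bigl(k4^k\sqrt{N\lambda}\,\log N+k^216^k\lambda\log^3N\bigr)$ |
| (d) | Planar networks of Proposition 1(b), with $n=O(N)$, $d=O(1)$ and polynomial $b$ and $1/\varepsilon$ | $\tilde O(N^{3/4})$ |
| (e) | Class (a) or (b), where one side of every edge, or every scope, is a union of at most $j$ intervals of $[N]$ | $O\bigl(j\log^2N+\lambda\log^3N\bigr)$ |

*For Boolean targets and Boolean models, the same bounds give classification error within $\varepsilon$ of the optimum. For bounded models, all statements also hold under the Shapley distribution.*

*Proof.* The best nonnegative multiple of a model $g$ is at least as close to $f$ as $g$ is, and has norm at most $\|f\|\le1$. Scaling costs at most one gate or edge. So it suffices to compete with models of norm at most one. Apply Theorem 2 and Corollary 2.1 with accuracy $\varepsilon/4$.

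For (a), (b) and (c), Propositions 1–3 and equation (1) give, respectively,
$$H=O(\lambda\log N),\qquad H=O(\lambda\log^2N),\qquad H=O(k^28^k\lambda\log^2N).$$
We have $\Delta=O(\log N)$ in the first two cases and $\Delta=O(2^k\log N)$ in the third. In case (d), $H=\tilde O(\sqrt N)$. Substituting in (7) gives the first four rows.

In case (e), the splits found in Propositions 1(a) and 2 have the form $(S\cap I,S\setminus I)$, where $I$ is a union of at most $j$ intervals. We may therefore take $|\mathcal S(S)|\le(N+1)^{2j}$, so that $\log M([N])=O(j\log^2N)$. The last assertion of Theorem 2 gives the bound.

The remaining claims are Corollaries 2.1(b) and 2.2. ∎

For polynomial $s$ and $1/\varepsilon$, and $k\le\frac15\log_2N$, row (c) gives time $2^{\tilde O(N^{9/10})}$. By Corollary 2.1(c), the bounds also apply to learning, without noise, a majority of polynomially many Boolean models that use unrelated orders or trees.

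## 7 Open problems

**Problem 1 (The exponent).** Can the time in Theorem 3(a) be reduced to $2^{N^{o(1)}}$, or to a quasi-polynomial? The present bound balances a search cost $2^{O(K)}$ per block against a table of size $e^{O(HN/K)}$. We prove no matching lower bound.

**Problem 2 (Cancellation).** Does Theorem 3(b) hold for multilinear circuits with weights of both signs? The decomposition of Proposition 2 still exists, but its terms can have much larger norm than their sum.

**Problem 3 (Returning a tree).** What is the least rank $r'$ for which a subexponential algorithm can return one tree network of rank $r'$ whose error is within $\varepsilon$ of the best at tree rank $r$?

## 8 Discussion

### 8.1 Player order and query cost

The hidden-entry example of [1] shows that exact recovery can need exponentially many queries at rank one. Theorem 3 shows that mean-square approximation of bounded games avoids this cost, even when the arrangement of the players is unknown and the game is only weakly correlated with a low-rank model. Neither the sparsity of the Harsanyi dividends nor their degree plays a role.

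### 8.2 Trees suggested by language

It is proposed in [1] that a tree following the syntax of a sentence may have smaller ranks than the word order. Row (e) of Theorem 3 competes in quasi-polynomial time with every binary parse whose constituents have a bounded number of gaps. No parser is needed. In the circuit version, the parse may also change with the set of words that are present.

### 8.3 Limitations

The general running time is subexponential, and we have not obtained a polynomial bound. The exponents are large and no experiments were run, so the results concern what is possible in principle. The surrogate is a stored table together with a program. It is not a low-rank network and does not identify the best tree. Its guarantee is an average over the chosen distribution of coalitions.
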